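# The Minimal Width of Riemannian Convex Potential Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian convex potential maps compose optimal transport blocks, each built from the squared distances to finitely many sites. They are known to be universal when the number of sites in a block is unbounded. We ask how few sites per block suffice when the depth is unbounded instead, and we answer this on every closed connected Riemannian manifold of dimension at least two. If the manifold is not a Riemannian product, one site is enough: every measurable self-map is a limit in probability of compositions of maps that slide all points a common fraction of the way toward a single point. On a product, the minimal number of sites is two. The proof makes no assumption on curvature, symmetry or genericity.

## 1. Introduction

Flow models are built by composing simple maps. In the Riemannian convex potential map (RCPM) of Cohen, Amos and Lipman (2021), each block chooses one of $m$ sites for every input point and moves the point toward that site. Their universality theorem uses a single block and lets $m\to\infty$, while most of their experiments stack several blocks. We call $m$ the *width* and ask: what is the smallest width at which deep RCPMs are universal?

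Width one looks hopeless. With one site there is no choice to make, so the model has nothing resembling an activation function. In Euclidean space a block is then the homothety $x\mapsto(1-w)x+wy$, and a composition of homotheties is again a homothety.

In this paper we show that closed manifolds behave very differently. **Width one is universal unless the manifold is a Riemannian product, in which case the minimal width is two.** The missing nonlinearity comes from the cut locus of the site, along which each block tears the manifold open.

The result separates the two manifolds in the experiments of Cohen et al.: one site suffices on the sphere, but not on $S^1\times S^1$. Rectangular flat tori are the only closed surfaces that need two sites. On every other flat two-torus width one is universal, although the Jacobian of the model is a multiple of the identity wherever it exists.

## 2. Related Work

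**Convex potential maps.** RCPMs rest on the theorem of McCann (2001). They extend the spherical maps of Sei (2013) and Rezende et al. (2020), and the Euclidean flows of Huang et al. (2021). Micheli et al. (2026) show that maps with $m$ values have error at least of order $m^{-1/n}$ for absolutely continuous targets in dimension $n$, and they obtain universality with neural potentials instead. These universality results all let the potential grow in complexity. Our potentials have a fixed number of parameters. The lower bound does not apply to our blocks, which stop short of their sites.

**Compositions of optimal maps.** Abdelgalil and Georgiou (2026a,b) prove that diffeomorphisms isotopic to the identity are limits of compositions of optimal maps, and then that they are finite compositions of them. Their factors range over an infinite-dimensional family that is closed under inversion. One-site blocks form a family of dimension $n+1$, and their inverses are not available to us.

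**Narrow networks and control.** Minimal width has been studied for Euclidean networks (Lin and Jegelka, 2018; Park et al., 2021), and deep networks have been analyzed as control systems (Agrachev and Sarychev, 2020; Li et al., 2023). We use the method of enlarging a cone of admissible vector fields, due to Jurdjevic and Kupka (1981). Section 4.4 follows two known principles: a few polynomial fields generate all others (Cuchiero et al., 2020), and affine invariance together with one nonlinear field gives interpolation (Cheng et al., 2023). Here the affine maps are not part of the model, and producing them is the main difficulty.

**Fréchet means.** Random one-site blocks are the steps of the inductive mean of Sturm (2003). The contribution of the cut locus to the Hessian appears in Hotz and Huckemann (2015) for Fréchet functions on the circle, and in Mantegazza et al. (2014) for general distance functions. It is our source of expansion.

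## 3. Background

Throughout, $M$ is a smooth, compact, connected Riemannian manifold without boundary, of dimension $n\ge2$, and $c=\frac12d^2$. We call $M$ a *product* if it is isometric to $M_1\times M_2$ with both factors of positive dimension.

### 3.1 Blocks and width

A *block of width $m$* is a map
$$s(x)=\exp_x(-\nabla\phi(x)),\qquad \phi(x)=w\min_{i\le m}\big(c(x,y_i)+\alpha_i\big),\qquad 0\le w<1. \tag{1}$$
This is the weighted one-layer block of Cohen et al. (2021, Sect. 5.1). The potential is $c$-concave (Cordero-Erausquin et al., 2001, Lemma 5.1), so $s$ is an optimal transport map. For $m=1$ it is
$$s_{y,w}(x)=\exp_x(w\log_xy),$$
whether the minimum is hard or soft.

We regard a block as defined on the open set of full measure that excludes cut loci and ties between distinct sites. It is a local diffeomorphism there. An *RCPM of width $m$* is a finite composition of blocks of width at most $m$.

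**Definition 1.** Width $m$ is *universal* on $M$ if, for every absolutely continuous probability measure $\mu$, every Borel map $f:M\to M$ is a limit in $\mu$-probability of RCPMs of width $m$.

Taking $f$ to be an optimal map shows that a universal width also approximates every target distribution weakly.

### 3.2 The cut locus

We use the following standard facts (Sakai, 1996; Villani, 2009). The cut locus $\mathrm{Cut}(y)$ is closed and null, and $\exp_y$ is a diffeomorphism from a star-shaped open set $I(y)$ onto its complement. The cost $c$ is Lipschitz and locally semiconcave on $M\times M$. It is smooth on the open set of pairs with $x\notin\mathrm{Cut}(y)$, where we put
$$X_y(x)=\log_xy=-\nabla_xc(x,y).$$

Let $S(x,y)\subset T_xM$ consist of the initial velocities of minimizing geodesics $[0,1]\to M$ from $x$ to $y$. This set-valued map has closed graph, and $c(\cdot,y)$ is differentiable at $x$ exactly when $S(x,y)$ is a singleton. For $v\in S(x,y)$, write $v^*\in T_yM$ for the initial velocity of the reversed geodesic. Then
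$$c(\exp_xz,y)\le c(x,y)-\langle v,z\rangle+C|z|^2\qquad(v\in S(x,y)), \tag{2}$$
$$c(\exp_x\epsilon z,\exp_y\epsilon b)=c(x,y)-\epsilon\max_{v\in S(x,y)}\big(\langle v,z\rangle+\langle v^*,b\rangle\big)+o(\epsilon)\qquad(\epsilon\downarrow0). \tag{3}$$

We call $(x,y)$ a *cleave pair* if $S(x,y)$ has exactly two elements $v_1,v_2$ and neither is conjugate. Near such a pair $c=\min(c_1,c_2)$ with $c_1,c_2$ smooth, and the cut locus is the hypersurface $c_1=c_2$. The unit vector $\nu=(v_1-v_2)/|v_1-v_2|$ is called a *jump* at $x$.

The points of $\mathrm{Cut}(y)$ that do not form a cleave pair with $y$ make up a closed set $Z_y$ with
$$\mathcal H^{n-1}(Z_y)=0 \tag{4}$$
(Hebda, 1987; Itoh and Tanaka, 1998; see Angulo Ardoy and Guijarro, 2011, Theorem 2.2). By semiconcavity $X_y$ has bounded variation, so its derivative gives no mass to $\mathcal H^{n-1}$-null sets (Ambrosio et al., 2000). Its distributional covariant derivative is therefore
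$$DX_y=\nabla X_y\,\mathrm{vol}+|v_1-v_2|\,\nu\nu^{\top}\,\mathcal H^{n-1}|_{\mathrm{Cut}(y)\setminus Z_y}. \tag{5}$$

Finally, we use de Rham's theorem: an orthogonal splitting of a tangent space that is invariant under the restricted holonomy group comes from a splitting of the universal cover as a Riemannian product.

## 4. Narrow Riemannian Convex Potential Maps

**Theorem 1.** *Width two is universal on every $M$. Width one is universal if and only if $M$ is not a product. On a product, width one cannot even approximate all target distributions.*

The construction first contracts almost all of $M$ into a tiny ball, rearranges the mass there, and then carries it out to its destinations. Sections 4.1–4.4 show that arbitrary rearrangements are possible at small scale. Section 4.5 shows how to return to large scale using blocks alone.

Until Section 4.6 we assume that either $m=2$, or $m=1$ and $M$ is not a product.

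### 4.1 Mean fields

For a continuous function $\rho$ on $M$, let
$$F_\rho=\int c(\cdot,y)\rho(y)\,dy,\qquad X_\rho=-\nabla F_\rho=\int X_y\,\rho(y)\,dy.$$
We write $\rho\to\delta_y$ for smooth probability densities whose supports shrink to $y$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *The field $X_\rho$ is Lipschitz. If $\rho$ is supported in a ball of radius $r$, its Lipschitz constant is at most $C\|\rho\|_\infty r^{n-1}$.*

Call $(p,y)$ *regular* if $S(p,y)$ has at least two elements and $X_\rho$ is $C^{1,1}$ on a fixed neighborhood of $p$ for every smooth $\rho$ supported sufficiently near $y$.

**Lemma 2.** *Regular pairs exist, and every cleave pair is regular. Near a cleave pair, with $v_i=-\nabla_xc_i$,*
$$\nabla X_\rho(x)=O(1)+\int_{\{y:\,c_1(x,y)=c_2(x,y)\}}\frac{(v_1-v_2)(v_1-v_2)^\top}{|\nabla_y(c_1-c_2)|}\,\rho\,d\mathcal H^{n-1}, \tag{6}$$
*uniformly over smooth probability densities $\rho$ supported near the site.*

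A *mean field of width one* is a field $X_\rho$ with $\rho\ge0$ smooth. A *mean field of width two* is a nonnegative combination of these and of the fields
$$\iint\Big[X_{y_2}+\chi\big(c(\cdot,y_2)-c(\cdot,y_1)\big)(X_{y_1}-X_{y_2})\Big]\rho_1(y_1)\rho_2(y_2)\,dy_1dy_2. \tag{7}$$
Here $\rho_1,\rho_2$ are smooth probability densities and $\chi$ is a smooth distribution function. Thus (7) is the expectation of $-\nabla\min(c(\cdot,y_1)+\alpha,c(\cdot,y_2))$ for independent random $y_1,y_2,\alpha$. It has the form $\int X_y(x)\rho(x,y)dy$ with $\rho$ Lipschitz, so it is Lipschitz by Lemma 1.

Let $\mathcal G$ be the set of finite compositions of blocks and of forward flows of mean fields, all of width at most $m$. Each element of $\mathcal G$ is locally bi-Lipschitz on an open set of full measure.

**Lemma 3.** *Every element of $\mathcal G$ is a limit in volume measure of RCPMs of width $m$.*

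*Proof.* Consider the time-$t$ flow of a mean field $X\neq0$. After rescaling time, $X=\mathbb E[-\nabla\psi]$ for a random potential $\psi=\min_{i\le m}(c(\cdot,y_i)+\alpha_i)$. Any given point lies almost surely in the domain of the associated block.

Take independent copies $\psi_k$, put $\delta=t/T<1$, and let $x_{k+1}=\exp_{x_k}(-\delta\nabla\psi_k(x_k))$. In a Euclidean embedding of $M$,
$$x_{k+1}=x_k+\delta X(x_k)+\delta\xi_k+O(\delta^2),$$
where the $\xi_k$ are bounded martingale differences. By the inequalities of Doob and Gronwall, the expected distance between $x_T$ and the time-$t$ flow of $x_0$ is $O(T^{-1/2})$, uniformly in $x_0$. Fubini's theorem gives a realization with $L^1$ error $O(T^{-1/2})$.

For a composition $g_2\circ g_1$, first approximate $g_1$ by an RCPM $s_1$. Then $g_2\circ s_1$ approximates $g_2\circ g_1$, because $g_2$ is continuous at $g_1(x)$ for almost every $x$. Now approximate $g_2$ with respect to the absolutely continuous measure $(s_1)_\#\mathrm{vol}$. ∎

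### 4.2 The cut locus as an activation

Fix a regular pair $(o,y_*)$ and put $V=T_oM$. We identify a neighborhood of $o$ with a ball in $V$ by normal coordinates.

Let $\beta$ be a smooth compactly supported probability density on $T_{y_*}M$, and let $\rho_\epsilon$ be the density of $\exp_{y_*}(\epsilon b)$ for $b\sim\beta$. Define $Y_\epsilon(z)=X_{\rho_\epsilon}(\epsilon z)$.

**Lemma 4.** *As $\epsilon\downarrow0$, the fields $Y_\epsilon$ are locally uniformly Lipschitz and converge locally uniformly to $Y=\nabla h$, where $h:V\to\mathbb R$ is convex, Lipschitz and not affine.*

*Proof.* Since $\|\rho_\epsilon\|_\infty=O(\epsilon^{-n})$, Lemma 1 gives the Lipschitz bound. By (3), the functions $\epsilon^{-1}(c(o,y_*)-F_{\rho_\epsilon}(\epsilon z))$ converge to
$$h(z)=\int\max_{v\in S(o,y_*)}\big(\langle v,z\rangle+\langle v^*,b\rangle\big)\beta(b)\,db.$$
Their Euclidean gradients are $Y_\epsilon+o(1)$, so $Y_\epsilon\to\nabla h$ by Arzelà–Ascoli. The function $h$ is convex and Lipschitz. It is not affine, because it stays within bounded distance of the nonlinear homogeneous function $\max_v\langle v,z\rangle$. ∎

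### 4.3 Realizing linear maps

Consider the elements $g\in\mathcal G$ that are defined and $C^{1,1}$ near $p$, with $g(p)=q$. Let $\Sigma(p,q)$ be the closure of the set of their differentials $dg_p$, and let $\Pi(p,q)$ be the closure of $\mathbb R_{>0}\Sigma(p,q)$. Both closures are taken among invertible linear maps, and both families are stable under composition. Our goal is to show that $\Sigma(o,o)\supset GL^+(V)$.

**Lemma 5.** *We have $e^{tQ}\in\Sigma(p,p)$ for all $t\ge0$ in each of the following cases:*

*(a) $p=o$, for some nonzero symmetric $Q\ge0$;*

*(b) $Q=\nu\nu^\top$, where $\nu$ is any jump at $p$;*

*(c) $m=2$, $p=o$ and $Q=\nu\nu^\top$, where $\nu$ is any unit vector.*

*Proof.* It suffices to find uniformly bounded mean fields $X_j$, of class $C^{1,1}$ near points $p_j\to p$, such that $\nabla X_j(p_j)/\Lambda_j\to Q$ with $\Lambda_j\to\infty$.

To see this, fix finitely many mean fields that are smooth near $p$ and whose values positively span $T_pM$. Bump densities close to $p$ provide them. Adding a combination of these with nonnegative coefficients $O(1/\Lambda_j)$ makes $X_j/\Lambda_j$ vanish at $p_j$. The resulting time-$t$ flow fixes $p_j$, and its differential there tends to $e^{tQ}$. We pass from $p$ to $p_j$ and back by one-site blocks, with sites at a fixed small distance and $w\to0$. Their differentials tend to the identity.

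Now let $(p,y)$ be regular and $\rho_j\to\delta_y$. The matrices $\nabla X_{\rho_j}$ are symmetric, and uniformly bounded below by (2). They cannot remain bounded on any neighborhood of $p$, since $c(\cdot,y)$ would then be differentiable at $p$. Along a subsequence we may therefore choose $p_j\to p$ with $\Lambda_j=\|\nabla X_{\rho_j}(p_j)\|\to\infty$ and with convergent normalized matrices. This proves (a). At a cleave pair, (6) identifies the limit as $\nu\nu^\top$, which proves (b).

For (c), let $\rho_1,\rho_2$ in (7) concentrate at $\pm r\nu$, with $r$ small and fixed. The field is then smooth near $o$. Choose $\chi$ so that $\chi'=\Lambda$ on the shrinking range of $c(o,y_2)-c(o,y_1)$, with $\Lambda\to\infty$. The derivative of (7) at $o$ is $O(1)+\Lambda(4r^2\nu\nu^\top+o(1))$. ∎

The hypothesis that $M$ is not a product enters only through the next lemma, proved in Appendix B.

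**Lemma 6.** *Let $V=A\oplus A^\perp$ be a nontrivial splitting invariant under restricted holonomy. Suppose that every jump, parallel transported to $o$ along any path, lies in $A\cup A^\perp$. Then $M$ is a product.*

**Proposition 1.** $\Pi(o,o)\supset GL^+(V)$.

*Proof.* Let
$$\mathcal C_p=\{B:\ e^{tB}\in\Pi(p,p)\text{ for all }t\ge0\},\qquad \mathfrak g_p=\mathcal C_p\cap-\mathcal C_p.$$
By the Lie product and commutator formulas, $\mathcal C_p$ is a closed convex cone and $\mathfrak g_p$ is a Lie algebra containing $I$. We show that $\mathfrak g=\mathfrak g_o$ equals $\mathfrak{gl}(V)$.

If $m=2$, Lemma 5(c) puts all positive semidefinite matrices in $\mathcal C_o$. Since $-I\in\mathcal C_o$, all symmetric matrices lie in $\mathfrak g$, and they generate $\mathfrak{gl}(V)$. Assume from now on that $m=1$.

**Parallel transport.** If $d(p,y)=2\ell$ is small, the block $s_{y,1/2}$ moves $p$ a distance $\ell$. By the Jacobi equation its differential is $\frac12(P+O(\ell^2))$, where $P$ is parallel transport. Subdividing a path shows that $\Pi$ contains every parallel transport. Hence $\mathcal C_p$ and $\mathfrak g_p$ are parallel families. Moreover, $\Pi(o,o)$ contains the closure $H\subset O(V)$ of the holonomy group, so $\mathfrak g$ contains the Lie algebra of $H$.

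**Reversing the generators.** For $p\notin\mathrm{Cut}(y)$, the differential of $s_{y,w}$ at $p$, transported back to $p$, is $I+w\nabla X_y(p)+O(w^2)$. Thus $\nabla X_y(p)\in\mathcal C_p$. Together with Lemma 5(b) and (5), this shows that the density $B(p)$ of $DX_y$ with respect to $|DX_y|$ lies in $\mathcal C_p$.

Choose $L$ in the relative interior of the dual cone of $\mathcal C_o$, for the Frobenius inner product. An element of $\mathcal C_o$ orthogonal to $L$ is orthogonal to the whole dual cone, and so lies in $\mathfrak g$. The average $\bar L=\int_HkLk^{-1}dk$ extends to a parallel field on $M$, and
$$\int_M\langle\bar L,DX_y\rangle=\int_M\operatorname{div}(\bar L^\top X_y)=0.$$
The integrand is nonnegative, so $\langle\bar L,B(p)\rangle=0$ for $|DX_y|$-almost every $p$. After transporting such a $B(p)$ to $o$, the function $k\mapsto\langle kLk^{-1},B(p)\rangle$ is continuous and nonnegative with mean zero. It therefore vanishes, and $B(p)\in\mathfrak g_p$.

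So $DX_y$ takes values in the bundle $(\mathfrak g_p)$. By continuity along the cleave hypersurface, $\nu\nu^\top\in\mathfrak g_p$ for every jump at $p$. By integration in $y$, $\nabla X_\rho(p)\in\mathfrak g_p$ for almost every $p$.

**Irreducibility.** A $\mathfrak g$-invariant subspace $A$ is invariant under restricted holonomy. It is also invariant under $\nu\nu^\top$ for every transported jump $\nu$, which means that $\nu\in A\cup A^\perp$. By Lemma 6, $A$ is $0$ or $V$.

**A rank-one element.** Passing to the weak limit in Lemma 4 gives $D^2h\in\mathfrak g$ almost everywhere. The Lipschitz function $h$ is not a polynomial, so the support of its Fourier transform contains a nonzero point. For $K\perp\mathfrak g$, the identity $\langle K,D^2h\rangle=0$ becomes $\langle K,\xi\xi^\top\rangle\hat h=0$. Hence $\xi\xi^\top\in\mathfrak g$ for every $\xi$ in that support. After normalizing, $\mathfrak g$ contains $\xi\xi^\top$ for some unit vector $\xi$.

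**The full algebra.** The operator $\operatorname{ad}(\xi\xi^\top)$ splits $\mathfrak g$ into three eigenspaces. They consist of matrices $a\xi^\top$, matrices $\xi b^\top$ (with $a,b\perp\xi$), and block-diagonal matrices for $\mathbb R\xi\oplus\xi^\perp$.

Let $A=\{a\perp\xi:\ a\xi^\top\in\mathfrak g\}$. Taking brackets shows that the block-diagonal elements of $\mathfrak g$ preserve $A$. Therefore $\mathbb R\xi\oplus A$ is $\mathfrak g$-invariant, and $A=\xi^\perp$. The same argument for the transposed algebra gives $\xi b^\top\in\mathfrak g$ for all $b\perp\xi$. The brackets $[a\xi^\top,\xi b^\top]=ab^\top-\langle a,b\rangle\xi\xi^\top$ supply the rest of $\mathfrak{gl}(V)$. ∎

Proposition 1 ignores scale, and the maps it uses may contract enormously. The expansion of Lemma 5(a) recovers the loss.

**Proposition 2.** $\Sigma(o,o)\supset GL^+(V)$.

*Proof.* Put $\Sigma=\Sigma(o,o)\cap GL^+(V)$. The blocks $s_{o,w}$ give $\lambda I\in\Sigma$ for $0<\lambda\le1$. By Proposition 1, $\mathbb R_{>0}\Sigma$ is dense in $GL^+(V)$. As $\Sigma$ is closed, it suffices to find arbitrarily large scalars in $\Sigma$. This is immediate if the matrix $Q$ of Lemma 5(a) is scalar, so suppose it is not.

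Since $\mathfrak{sl}(V)$ is simple, $I$ and the conjugates of $Q$ span $\mathfrak{gl}(V)$. By density we can choose $g_1,\dots,g_k\in\Sigma$ so that $I$ and the matrices $\operatorname{Ad}(g_1\cdots g_i)Q$ span it. Then
$$(t_0,\dots,t_k)\mapsto e^{-t_0}g_1e^{t_1Q}\cdots g_ke^{t_kQ}$$
is a submersion near $0$, and it takes values in $\Sigma$ when all $t_i\ge0$. Thus $\Sigma$ contains a nonempty open set $O$. For every $g\in GL^+(V)$ the open set $gO^{-1}$ meets $\mathbb R_{>0}\Sigma$. Hence $\mathbb R_{>0}\Sigma=GL^+(V)$.

Let $R\in SO(V)$ permute an orthonormal eigenbasis of $Q$ cyclically, up to sign. Fixed positive multiples of the matrices $R^{\pm j}$ lie in $\Sigma$. So, for some $a>0$ independent of $t$,
$$a\prod_{j=0}^{n-1}R^je^{tQ}R^{-j}=a\,e^{t\operatorname{tr}Q}I\in\Sigma.$$
Since $\operatorname{tr}Q>0$, these scalars are unbounded. ∎

### 4.4 Expressive power at small scale

Let $\mathcal A$ be the class of continuous maps $f:U\to V$, with $U\subset V$ open, that have the following property. For each compact $K\subset U$, each $\eta>0$ and all sufficiently small $\epsilon$, some $g\in\mathcal G$ is defined on $\epsilon K$ and satisfies
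$$|\epsilon^{-1}g(\epsilon z)-f(z)|<\eta\qquad(z\in K).$$
This class is closed under composition and under uniform limits on compact sets.

**Proposition 3.** *Let $K_1,\dots,K_N\subset V$ be disjoint closed balls and let $O_1,\dots,O_N\subset V$ be nonempty open sets. Some $f\in\mathcal A$ satisfies $f(K_i)\subset O_i$ for all $i$.*

*Proof.* Let $\mathcal K$ consist of the locally Lipschitz fields on $V$ whose forward flows, on their natural domains, belong to $\mathcal A$. By the product formula for flows and continuous dependence, $\mathcal K$ is a convex cone closed under locally uniform convergence. By the commutator formula, the smooth fields in $\mathcal K\cap-\mathcal K$ form a Lie algebra $\mathfrak L$.

It suffices to show that $\mathfrak L$ contains all polynomial fields, and hence all smooth fields. Indeed, smooth flows can shrink each $K_i$ toward its center. Since $n\ge2$, they can also move the centers to any distinct prescribed points.

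**Affine fields.** Proposition 2 gives $GL^+(V)\subset\mathcal A$. For $y$ near $o$, the rescaled blocks $s_{y,\epsilon t}$ converge to translation by $t\log_oy$. Thus $\mathfrak L$ contains all affine fields, and $\mathcal K$ is invariant under orientation-preserving affine changes of coordinates.

**One quadratic field.** The rescaled time-$\epsilon t$ flow of $X_{\rho_\epsilon}$ is the time-$t$ flow of $Y_\epsilon$. Hence $Y\in\mathcal K$. Averaging translates, a mollification $\tilde Y=\nabla\tilde h$ also lies in $\mathcal K$, and $\tilde h$ is still convex, Lipschitz and not affine.

The divergence of $\tilde Y$ is not constant. Otherwise boundedness of $\tilde Y$ would force the constant to be zero, and a convex harmonic function is affine. Choose a point where $\operatorname{div}\tilde Y$ has nonzero differential, subtract the affine Taylor polynomial there, and rescale. In the limit we obtain a homogeneous quadratic gradient field $q\in\mathcal K$ with $\operatorname{div}q\ne0$.

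The average of the $SO(V)$-conjugates of $q$ is an equivariant quadratic map, and hence zero. So every linear functional that is nonnegative on the quadratic fields in $\mathcal K$ vanishes at $q$. It follows that $-q\in\mathcal K$, that is, $q\in\mathfrak L$.

**All polynomial fields.** Let $E=\sum z_i\partial_i$. Under $\mathfrak{sl}(V)$, the homogeneous fields of degree $k\geq2$ split into two non-isomorphic irreducible modules: the divergence-free fields and the polynomial multiples of $E$. The field $q$ lies in neither, since $\ell E$ is not a gradient for any linear form $\ell\ne0$. Therefore $\mathfrak L$ contains all quadratic fields.

If $\mathfrak L$ contains all fields of degree $k\ge2$, it contains
$$[z_1E,z_1^k\partial_2]=(k-1)z_1^{k+1}\partial_2,\qquad [z_2E,z_1^k\partial_2]=(k-1)z_1^kz_2\partial_2-z_1^kE.$$
The first is nonzero and divergence-free. The second has divergence $-(n+1)z_1^k$. So $\mathfrak L$ contains both modules in degree $k+1$, and induction finishes the proof. ∎

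### 4.5 Returning to large scale

Proposition 3 works only below a scale that depends on the desired rearrangement. We therefore need to magnify from arbitrarily small scales with bounded distortion. We adapt the classical linearization argument of Koenigs.

**Lemma 7.** *There are an open ball $B_0\subset V$, scales $\epsilon_j\downarrow0$ and maps $G_j\in\mathcal G$, defined on $\epsilon_jB_0$, such that $G_j(\epsilon_j\,\cdot)$ converges uniformly on $B_0$ to a continuous map $\kappa$ whose image contains a neighborhood of $o$.*

*Proof.* Let $\mathcal U=\{U:\|U-I\|\le1/10\}$. By Proposition 2, for each $U\in\mathcal U$ there is $g\in\mathcal G$, of class $C^{1,1}$ near $0$ and fixing $0$, with $\frac12U\,dg_0\in\operatorname{int}\mathcal U$. By compactness, finitely many such maps serve all $U$. Each has $\|dg_0\|<5/2$. On a common small ball they are therefore $3$-Lipschitz and satisfy $|g(z)-dg_0z|\le C|z|^2$.

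Choose $g_1,g_2,\dots$ from this finite family so that $A_k=d(g_1\circ\cdots\circ g_k)_0\in2^k\mathcal U$, and let $A_0=I$. For small $z$ put
$$z_k=A_k^{-1}z,\qquad z_{j,k}=g_{j+1}\circ\cdots\circ g_k(z_k)\quad(0\le j\le k).$$
Then $|z_k|\le2^{1-k}|z|$ and $|g_k(z_k)-z_{k-1}|\le4^{1-k}C|z|^2$. Downward induction on $j$, starting from $z_{k,k}=z_k$, gives
$$|z_{j,k}-z_j|\le4^{1-j}C|z|^2.$$
This bound also keeps all the points in the common ball when $|z|$ is small. Consequently
$$|z_{0,k+1}-z_{0,k}|\le3^k|z_{k,k+1}-z_k|\le4(3/4)^kC|z|^2.$$

So $z_{0,k}$ converges uniformly near $0$ to a continuous map $\kappa_0(z)=z+O(|z|^2)$. By Brouwer's theorem, $\kappa_0$ maps each neighborhood of $0$ onto a neighborhood of $0$. Finally, pass to a subsequence along which $2^{-k}A_k\to U$. Along it, take the scales $2^{-k}$, the maps $g_1\circ\cdots\circ g_k$, and $\kappa=\kappa_0\circ U$. ∎

It remains to reach arbitrary destinations from a fixed neighborhood of $o$.

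**Lemma 8.** *For any $p_1,\dots,p_N\in M$ and any nonempty open $O\subset M$, there is a homeomorphism $\Phi\in\mathcal G$ with $p_1,\dots,p_N\in\Phi(O)$.*

*Proof.* Let $\mathcal B$ be the semigroup generated by the forward flows of $\nabla F_\rho=-X_\rho$, with $\rho\ge0$ smooth. The inverses of its elements lie in $\mathcal G$. We must show that some element of $\mathcal B$ gathers all the $p_i$ in $O$.

As $\rho\to\delta_y$, we have $X_\rho\to X_y$ smoothly on compact subsets of $M\setminus\mathrm{Cut}(y)$. In the limit, the time-$t$ flow of $\nabla F_\rho$ thus acts by
$$\exp_yv\longmapsto\exp_y(e^tv)\qquad\text{whenever }e^tv\in I(y). \tag{8}$$
Take $y$ at a fixed small distance behind a given point. In the limit, that point can then be moved a small distance $\delta$ in any direction in time $O(\delta)$, while all other points move by $O(\delta)$.

We first show that the closure $\Omega\subset M\times M$ of the $\mathcal B$-orbit of any pair meets the diagonal. Choose $(a,b)\in\Omega$ at maximal distance, and assume $a\ne b$.

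**The two points are mutually critical.** Suppose $0\notin\operatorname{conv}S(b,a)$. By separation and the closed graph of $S$, there is $\eta>0$ with $|\nabla F_\rho|\ge\eta$ on a fixed neighborhood of $b$ as $\rho\to\delta_a$. In a fixed short time, $F_\rho$ then increases by a fixed amount along the trajectory of $b$. Since $F_\rho\to c(\cdot,a)$ uniformly and $a$ is fixed in the limit, this contradicts maximality. Thus $0\in\operatorname{conv}S(b,a)$, and symmetrically $0\in\operatorname{conv}S(a,b)$.

**Moving $a$ while holding $b$.** We can now write $u_0=-\sum_{i\ge1}\lambda_iu_i$, a finite sum with $u_0,u_i\in S(a,b)$ and $\lambda_i>0$. For $0<\tau<1$, the sites $y_i=\exp_a(\tau u_i)$ avoid the cut loci of $a$ and $b$, and
$$X_{y_i}(a)=\tau u_i,\qquad |X_{y_i}(b)|=(1-\tau)d(a,b).$$
Given $\eta>0$, take $\tau$ near $1$ and smooth the measure $\sum\lambda_i\delta_{y_i}$. This gives $\rho$ with $|\nabla F_\rho(a)-u_0|<\eta$ and $|\nabla F_\rho(b)|<\eta$.

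Run its flow for a sufficiently short time $\delta$. The second point moves by $O(\eta\delta)$, and we return it to $b$ using (8). Since $\Omega$ is closed and invariant,
$$(\exp_a(\delta u),b)\in\Omega\qquad\text{for some }u\text{ with }|u-u_0|\le C\eta,$$
where $C$ does not depend on $\eta$.

**Merging the pair.** Fix $\sigma\in(0,1)$. Take $\eta$ so small that $\sigma u\in I(a)$, and take $\delta<\sigma$. Apply the flow of $\nabla F_\rho$ for time $\log(\sigma/\delta)$, and let $\rho\to\delta_a$. By (8), the first point tends to $\exp_a(\sigma u)$.

Let $b_t$ be the trajectory of the second point. Since $0\in\operatorname{conv}S(b,a)$, averaging (2) gives $c(x,a)\le c(b,a)+Cd(x,b)^2$. Integrating (2) against $\rho$ gives the corresponding semiconcavity bound for $F_\rho$. While $b_t$ is near $b$, these two bounds yield
$$\begin{aligned}
\frac d{dt}\frac12d(b_t,b)^2&=-\langle\nabla F_\rho(b_t),\log_{b_t}b\rangle\\
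&\le F_\rho(b_t)-F_\rho(b)+Cd(b_t,b)^2\\
&\le2\|F_\rho-c(\cdot,a)\|_\infty+2Cd(b_t,b)^2.
\end{aligned}$$
By Gronwall's inequality, $b_t\to b$ on bounded time intervals as $\rho\to\delta_a$. Hence $(\exp_a(\sigma u),b)\in\Omega$. Letting $\eta\to0$ and then $\sigma\to1$ gives $(b,b)\in\Omega$.

**Merging all points.** In the orbit closure of $(p_1,\dots,p_N)$, take a tuple with the fewest distinct entries. If two entries were distinct, merging them and passing to a convergent subsequence would reduce that number. So the tuple is diagonal. By (8), its common entry can be moved in small steps to a point of $O$ while staying in the orbit closure. The orbit itself therefore meets the open set $O^N$. ∎

### 4.6 Universality of narrow RCPMs

*Proof of Theorem 1.* Suppose that $m=2$, or that $m=1$ and $M$ is not a product. Fix $\mu$, a Borel map $f$ and $\eta>0$.

The measure $\mu$ is concentrated on $\exp_oI(o)$. By the theorems of Lusin and Vitali, there are disjoint closed balls $K_1,\dots,K_N\subset I(o)$ and points $p_i\in M$ such that
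$$\mu\Big(\bigcup_i\{x\in\exp_oK_i:\ d(f(x),p_i)<\eta\}\Big)>1-\eta.$$
Take $\kappa,B_0,\epsilon_j,G_j$ from Lemma 7. Lemma 8 gives $\Phi$ with $p_i\in\Phi(\kappa(B_0))$ for all $i$. The open sets
$$O_i=\{z\in B_0:\ d(\Phi(\kappa(z)),p_i)<\eta\}$$
are therefore nonempty.

Proposition 3 gives $f_0\in\mathcal A$ with $f_0(K_i)\subset O_i$. Choose $g_j\in\mathcal G$ with $\epsilon_j^{-1}g_j(\epsilon_j\,\cdot)\to f_0$ uniformly on $\bigcup K_i$. The block $s_{o,1-\epsilon_j}$ sends $\exp_oz$ to $\exp_o(\epsilon_jz)$ for $z\in I(o)$. Hence, for large $j$, the map
$$\Phi\circ G_j\circ g_j\circ s_{o,1-\epsilon_j}\in\mathcal G$$
sends each $\exp_oK_i$ into the $\eta$-ball about $p_i$. It is within $2\eta$ of $f$ with probability greater than $1-\eta$. Lemma 3 now proves universality.

Conversely, on $M_1\times M_2$ every one-site block is a product map:
$$s_{(y_1,y_2),w}=s_{y_1,w}\times s_{y_2,w}.$$
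An RCPM of width one therefore pushes the normalized volume to a product measure. Product probability measures form a weakly closed set, so no target with dependent coordinates can be approximated. ∎

## 5. Discussion

**Mode of convergence.** As in Cohen et al. (2021), convergence is in probability. Theorem 1 says nothing about convergence of densities or likelihoods. A one-site block with $w>0$ is injective on its domain, but its image omits a neighborhood of the cut locus.

**Smoothing.** The statements about width one hold at every soft-min temperature, since the soft-min of a single number is that number. The statement about width two concerns the hard minimum.

**Depth.** Lemma 3 approximates a fixed mean-field flow with error $O(T^{-1/2})$ using $T$ blocks. The remaining steps use compactness, so we obtain no depth bound for a general target.

## 6. Conclusion

We determined the minimal width of universal RCPMs on every closed connected manifold of dimension at least two. It is two on Riemannian products and one otherwise. Thus, for repeated geodesic interpolation toward single points, a splitting of the metric is the only obstruction to approximating all measurable maps. A natural next question is how quickly the required depth grows as a metric approaches a product.

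## References

- Abdelgalil, M. and Georgiou, T. T. (2026a). The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585.
- Abdelgalil, M. and Georgiou, T. T. (2026b). A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180.
- Agrachev, A. and Sarychev, A. (2020). Control on the manifolds of mappings with a view to the deep learning. arXiv:2008.12702.
- Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford.
- Angulo Ardoy, P. and Guijarro, L. (2011). Cut and singular loci up to codimension 3. *Ann. Inst. Fourier*. arXiv:0806.2229.
- Cheng, J., Li, Q., Lin, T. and Shen, Z. (2023). Interpolation, approximation and controllability of deep neural networks. arXiv preprint.
- Cohen, S., Amos, B. and Lipman, Y. (2021). Riemannian convex potential maps. *ICML*. arXiv:2106.10272.
- Cordero-Erausquin, D., McCann, R. J. and Schmuckenschläger, M. (2001). A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.* 146.
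- Cuchiero, C., Larsson, M. and Teichmann, J. (2020). Deep neural networks, generic universal interpolation, and controlled ODEs. *SIAM J. Math. Data Sci.* 2.
- Hebda, J. (1987). Parallel translation of curvature along geodesics. *Trans. Amer. Math. Soc.* 299.
- Hotz, T. and Huckemann, S. (2015). Intrinsic means on the circle: uniqueness, locus and asymptotics. *Ann. Inst. Statist. Math.* 67.
- Huang, C.-W., Chen, R. T. Q., Tsirigotis, C. and Courville, A. (2021). Convex potential flows. *ICLR*. arXiv:2012.05942.
- Itoh, J. and Tanaka, M. (1998). The dimension of a cut locus on a smooth Riemannian manifold. *Tohoku Math. J.* 50.
- Jurdjevic, V. and Kupka, I. (1981). Control systems subordinated to a group action: accessibility. *J. Differential Equations* 39.
- Li, Q., Lin, T. and Shen, Z. (2023). Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.* 25.
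- Lin, H. and Jegelka, S. (2018). ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*.
- Mantegazza, C., Mascellani, G. and Uraltsev, G. (2014). On the distributional Hessian of the distance function. *Pacific J. Math.* arXiv:1303.1421.
- McCann, R. J. (2001). Polar factorization of maps on Riemannian manifolds. *Geom. Funct. Anal.* 11.
- Micheli, A., Cao, Y., Monod, A. and Bhatt, S. (2026). Riemannian neural optimal transport. arXiv:2602.03566.
- Park, S., Yun, C., Lee, J. and Shin, J. (2021). Minimum width for universal approximation. *ICLR*.
- Rezende, D. J. et al. (2020). Normalizing flows on tori and spheres. *ICML*.
- Sakai, T. (1996). *Riemannian Geometry*. AMS.
- Sei, T. (2013). A Jacobian inequality for gradient maps on the sphere and its application to directional statistics. *Comm. Statist. Theory Methods* 42.
- Sturm, K.-T. (2003). Probability measures on metric spaces of nonpositive curvature. *Contemp. Math.* 338.
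- Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

# Supplementary Material

## A. Regularity of mean fields

*Proof of Lemma 1.* Work in coordinates on $M\times M$. By semiconcavity, $p=\partial_xc$ and $q=\partial_yc$ are bounded and have locally bounded variation. A geodesic is determined by its endpoint and final velocity. Hence $p=\Psi(y,q)$ almost everywhere, for a Lipschitz map $\Psi$ given by the geodesic flow. Taking difference quotients, we obtain the inequalities of measures
$$|D_xp|\le C|D_xq|,\qquad |D_yp|\le C(dx\,dy+|D_yq|).$$
Mixed distributional derivatives commute, so $D_xq=(D_yp)^\top$. Therefore $|D_xp|\le C(dx\,dy+|D_y^2c|)$.

The functions $c(x,\cdot)$ are uniformly Lipschitz and semiconcave. The mass of their Hessians on a small ball of radius $r$ is thus at most $Cr^{n-1}$: subtract a quadratic to make the function concave, and apply the divergence theorem to its Laplacian. Integration against $\rho$ gives
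$$|DX_\rho|\le C\|\rho\|_\infty r^{n-1}\,\mathrm{vol}.$$
The field $X_\rho$ is continuous by dominated convergence, so it has the stated Lipschitz bound. A partition of unity handles larger supports. ∎

*Proof of Lemma 2.*

**Cleave pairs.** Near a cleave pair,
$$X_y(x)=v_2+\mathbf 1_{\{c_2>c_1\}}(v_1-v_2),\qquad \nabla_x(c_2-c_1)=v_1-v_2.$$
The two geodesics have different final velocities, so $\nabla_y(c_2-c_1)\ne0$. We may therefore use $c_2-c_1$ as one of the integration coordinates in $y$, smoothly in $x$. This shows that $X_\rho$ is smooth. Differentiating the indicator gives the integral in (6), and differentiating $v_1,v_2$ gives the bounded term.

**Manifolds without cleave pairs.** In this case we show that $X_\rho$ is $C^{1,1}$ on $M$ for every smooth $\rho$. This suffices, because $c(\cdot,y)$ is not differentiable at a point farthest from $y$.

For a unit tangent vector $u$, let $t(u)$ be the cut time, a continuous positive function. We claim that $t(u)u$ is conjugate. Otherwise the exponential map would be a local diffeomorphism there. It would carry a piece of the radial graph $\partial I(y)$, where $y$ is the base point of $u$, to a subset of $\mathrm{Cut}(y)$ of positive $\mathcal H^{n-1}$-measure. By (4), there would be a cleave pair.

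Next, $t$ is Lipschitz on the unit tangent bundle. Write $t=t(u)$, and take a Jacobi field along the geodesic of $u$ with $J(0)=J(t)=0$ and $|J'(t)|=1$. In a parallel frame, keep $J$ on $[0,t-\delta]$ and interpolate linearly from $J(t-\delta)$ to zero on $[t-\delta,t+\delta]$. The index form of the new field is
$$-\delta+\delta/2+O(\delta^2),$$
uniformly in $u$. Using the same coefficients along the geodesic of a nearby vector $u'$ changes the index form by $O(d(u,u'))$. The index is therefore negative for $\delta=C\,d(u,u')$, with $C$ large and $u'$ close to $u$. That geodesic is then not minimizing on $[0,t+\delta]$, so $t(u')\le t(u)+C\,d(u,u')$. Exchanging $u$ and $u'$ proves the claim.

In polar coordinates,
$$X_\rho(x)=\int_{\{u\in T_xM:\,|u|=1\}}\Theta(u,t(u))\,du,\qquad \Theta(u,\tau)=u\int_0^\tau s^n\rho(\exp_xsu)\,j(u,s)\,ds,$$
where $j(u,s)$ is the determinant of $d\exp_x$ at $su$ in parallel frames. The function $\Theta$ is smooth, and $\partial_\tau\Theta(u,t(u))=0$ by conjugacy. Thus the Lipschitz function $u\mapsto\Theta(u,t(u))$ has derivative $(\partial_u\Theta)(u,t(u))$ almost everywhere, and this derivative is Lipschitz. Integrating over the unit spheres shows that $X_\rho$ is $C^{1,1}$. ∎

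## B. Jumps and product structure

*Proof of Lemma 6.* By de Rham's theorem, the universal cover splits as $\tilde M=M_1\times M_2$, with factors tangent to $A$ and $A^\perp$ at a lift of $o$. By hypothesis, every lifted jump is tangent to one of the factors. Let $\pi_1,\pi_2$ be the projections onto the factors, let $\Gamma$ be the deck group, and put
$$\Gamma_1=\Gamma\cap(\mathrm{Isom}(M_1)\times\{\mathrm{id}\}),\qquad \Gamma_2=\Gamma\cap(\{\mathrm{id}\}\times\mathrm{Isom}(M_2)).$$
We show that $\Gamma=\Gamma_1\times\Gamma_2$, which gives $M=(M_1/\Gamma_1)\times(M_2/\Gamma_2)$.

**A generic site.** For $\gamma\in\Gamma$, both $\pi_i\circ\gamma$ and $\pi_i$ send geodesics to affinely parameterized geodesics. The closed set on which they agree is therefore either all of $\tilde M$ or nowhere dense. By Baire's theorem there is $\tilde y$ such that, for all $\gamma$ and $i$, the equality $\pi_i(\gamma\tilde y)=\pi_i(\tilde y)$ implies $\pi_i\circ\gamma=\pi_i$.

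If $\pi_2\circ\gamma=\pi_2$, then $\gamma\in\Gamma_1$. Indeed, preserving the distance between $(x_1,x_2)$ and $(x_1,x_2')$ forces the first component of $\gamma$ to be independent of $x_2$. The same holds with the indices exchanged.

**Neighboring lifts.** Let $y\in M$ be the image of $\tilde y$, and let $\tilde Z$ be the preimage of $Z_y$. A point $x\notin\tilde Z$ has one or two shortest geodesics to the orbit $\Gamma\tilde y$.

Suppose there are two, ending at $\gamma\tilde y$ and $\gamma'\tilde y$. After applying $\gamma^{-1}$, the difference of their initial velocities is a multiple of a lifted jump, so it is tangent to one factor. Their projections to the other factor then coincide. Hence $\pi_i(\gamma^{-1}\gamma'\tilde y)=\pi_i(\tilde y)$ for some $i$, and $\gamma^{-1}\gamma'\in\Gamma_1\cup\Gamma_2$.

**Connectedness.** Assign to $x\notin\tilde Z$ the coset $\gamma(\Gamma_1\times\Gamma_2)$, where $\gamma\tilde y$ is a nearest orbit point. By the previous step this is well defined. It is locally constant, because the nearest orbit points of any point close to $x$ are among those of $x$.

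By (4), the closed set $\tilde Z$ has zero $\mathcal H^{n-1}$-measure, so it does not disconnect $\tilde M$. The coset is therefore constant. Evaluating it at each point $\gamma\tilde y$ gives $\Gamma=\Gamma_1\times\Gamma_2$. ∎
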